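# Offline Clustering of Linear Bandits without Action Regularity: A Sharp Threshold for Pooling Arbitrary Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline clustering of bandits uses the logs of many users, who fall into unknown clusters, to choose an action for one test user. Existing guarantees for pooling need each user's own log to cover every direction. This excludes the case in which pooling matters most, where other users have tried actions that the test user has not. We determine which logs can be pooled when the logged actions are arbitrary and the preference vector and noise of the test user's cluster are Gaussian. The answer is given by *shared information*, a log-determinant function of the logged actions. Among $U$ users, our algorithm Off-SHARE pools the largest part of the cluster that contains the test user and has shared information at least $(1+o(1))\log U$. With high probability it admits nobody from outside the cluster and attains the single-policy coverage bound of that part. The remaining users' data may be arbitrary, provided they are independent of the cluster. Conversely, for every collection of logs there is a population in which the data outside the corresponding part at level $(1-o(1))\log U$ have vanishing value. These sharp thresholds hold for clusters of size $U^{o(1)}$. For clusters of any size, $O(\log U)$ suffices.

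## 1 Introduction

Clustering of bandits speeds up learning by pooling the data of users who share a preference vector (Gentile et al., 2014). Liu et al. (2025a) introduced its offline version, Off-ClusBand, in which every user has a fixed log. The main difficulty is to decide whether those logs are large enough to justify pooling. They match an oracle that knows the clusters when the actions are *regular*, so that each log covers all of $\mathbb R^d$, and when each user has enough samples to estimate its own vector to within the gap between clusters. They leave non-regular logs open.

Non-regular logs change what clusters are for. A patient receives a few treatments, and a customer sees a few products. The purpose of pooling is then to obtain *coverage* of actions that the test user never tried. However, a rank-deficient log does not locate its user's vector, so distances between individual estimates cannot identify the clusters. Evidence that users belong together may also be absent from every pair and appear only in a large group.

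We therefore ask: **given arbitrary logs, how much of its cluster's coverage can a test user obtain?** We show that it is the coverage of an explicit subset of the cluster, determined by the logged actions and by the number of users.

**Table 1: Conditions for recovering a cluster of size $m$ among $U$ users** ($N$ samples per user, gap $\gamma$, regularity parameter $\tilde\lambda_a$).

| Work | Logs | Other users | Cluster vectors | Condition |
|---|---|---|---|---|
| Liu et al. (2025a) | regular | clustered | separated | $\tilde\lambda_aN\gamma^2\gtrsim d\log U$ |
| Even et al. (2024) | equal, isotropic | balanced clusters | separated | $\tilde\lambda_aN\gamma^2\gtrsim\log U+\sqrt{d\log U/m}$ |
| Wang and Hu (2026) | same in each cluster, $m$ fixed | one user per view in each cluster | random | shared information $\gtrsim\log U$ |
| This paper | arbitrary | arbitrary, independent | Gaussian | shared information $\ge(\sqrt{\log U}+O(\sqrt{\log m}))^2$ |

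**Contributions.** (i) In Section 4 we design Off-SHARE, which merges groups of users at random, smallest groups first. With high probability its output equals a set that does not depend on the rewards (Theorem 4.1). Pooling therefore causes neither heterogeneity bias nor selection bias, and pessimism gives a single-policy coverage bound (Theorem 4.2). No data-sufficiency assumption is needed: if only part of the cluster meets the threshold, the guarantee applies to that part.

(ii) In Section 4.3 we evaluate the threshold. For regular logs, the factor $d$ in the per-user sample size falls to $\sqrt d$ in polynomial time, and to $1+\sqrt{d/m}$ without a time limit. For multi-armed bandits, it suffices that logarithmically many arms cross each cut of the cluster.

(iii) In Section 5 we prove a converse for *every* collection of logs. It shows that users below the threshold cannot be exploited even by an algorithm that averages over them without identifying them (Theorem 5.1).

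## 2 Related Works

**Offline Bandits and Clustering.** Pessimism gives bounds that depend only on the coverage of the optimal action (Jin et al., 2021; Li et al., 2022), and our Decision Phase is standard. For preference feedback, Liu et al. (2025b) replace regularity by confidence radii based on each user's smallest eigenvalue. Such radii do not shrink for rank-deficient logs. Work on mixed regression with small batches (Kong et al., 2020; Jain et al., 2023) allows few samples per user, but draws them from well-conditioned distributions. Even et al. (2024) give the optimal separation for isotropic Gaussian mixtures, which our condition recovers up to constants.

**Shared Information.** This quantity comes from secret key agreement (Csiszár and Narayan, 2004). The components that it defines are those of Narayanan (1991) and Chan et al. (2016), and Lemma 3.4 is due to them. Mutual information governs the alignment of two Gaussian databases (Dai et al., 2019). Closest to our work, Wang and Hu (2026) show that shared information governs the matching of a fixed number of shuffled views, so its role as a recovery threshold is theirs. We allow growing clusters, a different log for every user, and an unmodeled rest of the population. We also treat clusters that are only partly recoverable, and our converse concerns decisions.

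**Techniques.** Merging by marginal likelihood ratios goes back at least to Heller and Ghahramani (2005). Our count of declined merges resembles the sampling lemma of Karger et al. (1995). The converse uses a truncated second moment, as in soft covering (Cuff, 2013), and the greedy ordering of Edmonds (1970).

## 3 Problem Formulation

There are $U$ users. User $v$ has $N_v\ge0$ logged actions, which form the rows of $X_v\in\mathbb R^{N_v\times d}$, and rewards $r_v\in\mathbb R^{N_v}$. The dataset $\mathcal D$ consists of all these logs. The test user $u$ belongs to an unknown cluster $C$ whose members share a preference vector $\theta$. Given a compact action set $\mathcal A_{\rm test}\subset\mathbb R^d$ with optimal action $a^*$, an algorithm selects $\hat a$ and incurs
$$\mathrm{SubOpt}=\langle\theta,a^*\rangle-\langle\theta,\hat a\rangle .$$

**Assumption 3.1 (Gaussian Test Cluster).** The set $C$ and the matrices $(X_v)_{v\in C}$ are fixed and arbitrary. For a known $\lambda>0$, we have $\theta\sim N(0,\lambda^{-1}I)$ and $r_v=X_v\theta+\xi_v$ for $v\in C$, with independent standard Gaussian noise. The logs of the users outside $C$ are jointly independent of $\theta$ and of this noise, and are otherwise arbitrary.

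**Remark 3.2 (Discussion on Assumption 3.1).** The prior replaces both action regularity and the heterogeneity gap. A gap alone cannot give a pooled coverage bound. Suppose that $X_ux=0$ for a unit vector $x$ that the rest of $C$ covers well, and let $\mathcal A_{\rm test}=\{0,x\}$. Compare the instance in which all of $C$ has vector $\gamma x$ with the one in which $u$ alone moves to $-\gamma x$. The data have the same law, and in both instances the optimal action is well covered by the cluster of $u$. Yet every algorithm loses $\gamma$ with probability at least $1/2$ in one of them.

The exact prior has some slack. If the density of $\theta$ is at most $c$ times the Gaussian density, the failure probabilities in Section 4 grow by at most a factor $c$.

For a set of users $S$, let $X_S$ and $r_S$ stack their logs, and define
$$M_S=\lambda I+X_S^\top X_S,\qquad \hat\theta_S=M_S^{-1}X_S^\top r_S,\qquad f(S)=\tfrac12\log\det(M_S/\lambda).$$
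Let $p_S$ be the density of $N(0,I+\lambda^{-1}X_SX_S^\top)$. This is the law of $r_S$ if $S\subseteq C$, and we use the same formula for every $S$.

A *group* $\mathcal S$ is a nonempty family of disjoint nonempty sets of users, called *blocks*. With $S$ denoting their union, its likelihood ratio and total correlation are
$$\Lambda(\mathcal S)=\frac{p_S(r_S)}{\prod_{B\in\mathcal S}p_B(r_B)},\qquad \mathrm{TC}(\mathcal S)=\sum_{B\in\mathcal S}f(B)-f(S)=\mathrm{KL}\Big(p_S\,\Big\|\prod_{B\in\mathcal S}p_B\Big).$$
By data processing, enlarging blocks cannot decrease $\mathrm{TC}$. We call this *monotonicity*.

If $P$ partitions $\mathcal S$ into subgroups, $\Lambda(P)$ and $\mathrm{TC}(P)$ refer to the group whose blocks are the unions of those subgroups. Then
$$\Lambda(\mathcal S)=\Lambda(P)\prod_{\mathcal A\in P}\Lambda(\mathcal A),\qquad \mathrm{TC}(\mathcal S)=\mathrm{TC}(P)+\sum_{\mathcal A\in P}\mathrm{TC}(\mathcal A).\tag{1}$$

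**Definition 3.3 (Shared Information).** For a set of users $K$, let
$$\mathrm{SI}(K)=\min_{\mathcal S}\frac{\mathrm{TC}(\mathcal S)}{|\mathcal S|-1},$$
where $\mathcal S$ ranges over partitions of $K$ into at least two blocks. For a single user, $\mathrm{SI}=\infty$. The set $K$ is *$\kappa$-strong* if $\mathrm{SI}(K)\ge\kappa$.

The set $K$ is *$(\kappa,q)$-strong* if every such partition contains $j$ blocks, for some $2\le j\le q$, whose total correlation is at least $\kappa(j-1)$. In particular, a $\kappa$-strong set is $(\kappa,q)$-strong for all $q\ge|K|$.

**Lemma 3.4 (Strong Components).** *The maximal $\kappa$-strong subsets of $C$ partition $C$. Any $j\ge2$ of them have total correlation less than $\kappa(j-1)$.*

We write $K_\kappa$ for the component containing $u$. Given an upper bound $m\ge|C|$ and $\delta\in(0,1/2]$, our two thresholds are
$$\ell=\log\frac{2m}{\delta},\qquad \kappa_+=\big(\sqrt{\log U}+6\sqrt\ell\big)^2,\qquad \kappa_-=\big(\sqrt{\log U}-3\sqrt\ell\big)^2.\tag{2}$$
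We use $\kappa_-$ only when $\log U\ge9\ell$. The choice $m=U$ is always valid and gives $\kappa_+=O(\log(U/\delta))$.

## 4 Algorithm for Arbitrary Logs: Off-SHARE

### 4.1 Algorithm 1: Off-SHARE

Two difficulties rule out testing every group and applying a union bound. First, there are exponentially many large groups, while the evidence linking two halves of a strong set may be only $\log U$ in total. Second, a set selected because its rewards agree can give a biased estimate. Off-SHARE handles the first by merging at random, smallest groups first. It handles the second by capping each merge probability at a value that ignores the rewards.

**Input and Initialization.** Set
$$s=\frac{3\sqrt\ell}{\sqrt{\kappa_+}},\qquad t=\frac{2m^2}{\delta},\qquad \rho=\frac{\delta}{18mU}.$$
For groups $\mathcal A$ and $\mathcal S$, define
$$F(\mathcal A)=\frac{e^{(1-s)\mathrm{TC}(\mathcal A)}}{\big(|\mathcal A|!\;t^{|\mathcal A|-1}\big)^{2/s}},\qquad w(\mathcal S)=\rho^{|\mathcal S|-1}\min_P\ \Lambda(P)\prod_{\mathcal A\in P}F(\mathcal A).\tag{3}$$
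The minimum is over all partitions of $\mathcal S$ into subgroups, including the trivial one. Fix in advance a total order on groups in which those with fewer blocks come first.

> **Algorithm 1: Off-SHARE**
>
> **Input:** user $u$, action set $\mathcal A_{\rm test}$, dataset $\mathcal D$, parameters $\lambda,\delta,m,\beta$, and a group size limit $q\ge2$.
>
> **Initialization:** every user is a block, and all groups are unvisited.
>
> *Cluster Phase*
>
> 1. Take the first unvisited group $\mathcal S$ of current blocks with $2\le|\mathcal S|\le q$. If there is none, go to step 4.
> 2. Mark $\mathcal S$ visited and draw an independent coin $Z_{\mathcal S}$, uniform on $(0,1)$.
> 3. If $Z_{\mathcal S}\le w(\mathcal S)$, replace the blocks of $\mathcal S$ by their union. Return to step 1.
>
> *Decision Phase*
>
> 4. Let $\hat S$ be the block containing $u$. Select $\hat a\in\arg\max_{a\in\mathcal A_{\rm test}}\ \langle\hat\theta_{\hat S},a\rangle-\beta\|a\|_{M_{\hat S}^{-1}}$.

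**Cluster Phase.** The number $F(\mathcal A)$ is a cautious forecast of $\Lambda(\mathcal A)$ for a group inside $C$, computed from the actions alone. The trivial partition gives the cap
$$w(\mathcal S)\le\bar w(\mathcal S):=\rho^{|\mathcal S|-1}F(\mathcal S).\tag{4}$$
A group inside $C$ attains its cap with high probability. For a group that mixes $C$ with other users, the partition separating the two sides controls the weight.

At most $2U$ blocks ever appear. The phase therefore takes $U^{O(q)}$ evaluations of Gaussian densities, which is polynomial time for fixed $q$.

**Decision Phase.** We take $\beta=\sqrt d+\sqrt{2\log(1/\delta)}$, which allows the action set to depend on the data. For a finite action set fixed in advance, we may instead take $\beta=\sqrt{2\log(2|\mathcal A_{\rm test}|/\delta)}$.

### 4.2 Upper Bound for Off-SHARE

Proofs are in Appendix A.

**Theorem 4.1 (Clustering Guarantee).** *Under Assumption 3.1, there is a set $\bar S$ with $u\in\bar S\subseteq C$, determined by the coins and the logged actions of $C$, such that:*

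1. *$\bar S$ contains every $(\kappa_+,q)$-strong subset of $C$ that contains $u$;*
2. *$\hat S=\bar S$ with probability at least $1-\delta$.*

**Theorem 4.2 (Suboptimality).** *Under Assumption 3.1, let $K\subseteq C$ be any $(\kappa_+,q)$-strong set containing $u$. With probability at least $1-2\delta$, the pessimistic value of every action is at most its mean reward, and*
$$\mathrm{SubOpt}\le2\beta\,\|a^*\|_{M_K^{-1}}.$$
*For $q\ge m$, this holds with $K=K_{\kappa_+}$.*

**Remark 4.3 (Analysis of Theorem 4.2).** This is the usual bound for a learner who is told $K$. It has no bias term and involves only the coverage of $a^*$, which may come entirely from other users. Since $\{u\}$ is always strong, it is never weaker than the bound from the test user's own log. The cluster may be a vanishing fraction of the population, and the other users need not follow a linear model.

**Remark 4.4 (Beyond Linear Rewards).** The proof of Theorem 4.1 uses only that the $p_S$ are known nondegenerate Gaussian densities that agree under marginalization. With $f(S)$ equal to half the log-determinant of their covariance, it also covers Gaussian process rewards and Gaussian deviations of users from their cluster's vector.

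### 4.3 Evaluating the Threshold

**Case 1: Regular Logs.** Liu et al. (2025a) use regularity to obtain $X_v^\top X_v\succeq\frac12\tilde\lambda_aN_vI$. The analogue of their gap is $\bar\gamma=\sqrt{2d/\lambda}$, the root mean square distance between two draws from the prior.

**Corollary 4.5.** *Suppose that this eigenvalue bound holds for all $v\in C$, that $d\ge16\kappa_+$, and that $2\le q\le|C|$. If*
$$N_v\ge\frac{64\kappa_++16\sqrt{d\kappa_+/q}}{\tilde\lambda_a\bar\gamma^2}\qquad\text{for all }v\in C,$$
*then $C$ is $(\kappa_+,q)$-strong. Hence $\mathrm{SubOpt}\le2\beta\|a^*\|_2\sqrt{2/(\tilde\lambda_a\sum_{v\in C}N_v)}$ with probability at least $1-2\delta$.*

Their data-sufficiency assumption asks for $512\,d\log(2U/\delta)/(\tilde\lambda_a\gamma^2)$ samples from every user. Here $q=2$ already replaces $d\log U$ by $\sqrt{d\log U}$. The choice $q=|C|$ gives the order that Even et al. (2024) prove optimal for exact recovery. Their low-degree lower bound also suggests that polynomial time cannot always reach that order.

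**Case 2: Multi-Armed Bandits.** Let the actions be standard basis vectors. Two pulls of one arm have mutual information $\omega=-\frac12\log(1-(1+\lambda)^{-2})$.

**Corollary 4.6.** *Let $u\in K\subseteq C$. Suppose that for every split of $K$ into two nonempty sets, at least $2\kappa_+/\omega$ arms were pulled on both sides. Then $K$ is $\kappa_+$-strong. For $q\ge|K|$, with probability at least $1-2\delta$,*
$$\mathrm{SubOpt}\le2\sqrt{\frac{2\log(2d/\delta)}{\lambda+N_K(a^*)}},$$
*where $N_K(a^*)$ counts the pulls of $a^*$ by members of $K$.*

The test user need never have pulled $a^*$, and no two users need share more than one arm.

**Case 3: One Sample per User.** Suppose that $|C|>d$, each member has one logged action, and any $d$ of these actions are linearly independent. As $\lambda\to0$, we have $f(S)=\frac12\min\{|S|,d\}\log(1/\lambda)+O(1)$. Minimizing over partitions gives
$$\mathrm{SI}(C)=\frac{|C|-d}{2(|C|-1)}\log\frac1\lambda+O(1).$$
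Thus the whole cluster can be pooled at a high signal-to-noise ratio, although any $d$ of its members have bounded total correlation.

## 5 Lower Bound and Optimality

The next theorem takes the cluster's logs as given and chooses only the rest of the population.

**Theorem 5.1 (Lower Bound for Every Collection of Logs).** *Fix any logged actions for a set $C\ni u$ with $|C|\le m$. Let $U\ge(2m/\delta)^9$ and $K=K_{\kappa_-}$. There is a population of $U$ users with fixed logged actions, and a random partition of it into clusters with independent $N(0,\lambda^{-1}I)$ vectors, with the following properties.*

*The cluster of $u$ always contains $K$ and has exactly the given logged actions. The posterior mean $\mu=\mathbb E[\theta\mid\mathcal D]$ satisfies, for every fixed matrix $R$,*
$$\mathbb E\,\|R(\mu-\hat\theta_K)\|_2\le3\sqrt{\delta\,\mathrm{tr}(RM_K^{-1}R^\top)}.\tag{5}$$
*Consequently:*

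1. *For any fixed finite action set, no algorithm's expected reward exceeds that of the greedy rule based on $\hat\theta_K$ by more than $3\sqrt\delta\sum_{a\in\mathcal A_{\rm test}}\|a\|_{M_K^{-1}}$.*
2. *If $d\ge2$ and $\delta\le1/100$, there is an action set, determined by the logs of $K$, on which $\|a\|_{M_K^{-1}}\le1$ and every algorithm has $\mathbb E[\mathrm{SubOpt}]\ge\sqrt d/4$.*

For clusters too large for Theorem 5.1, shared information still limits recovery of the partition.

**Theorem 5.2 (Clusters of Any Size).** *Let $|C|\ge2$ and $J\ge2$. There is a population of $J|C|$ users and a random partition of it into $J$ independent Gaussian clusters, each with the logged actions of $C$, that no algorithm recovers with probability above $(2\,\mathrm{SI}(C)+1)/\log J$.*

**Remark 5.3 (Comparison Between Upper and Lower Bounds).** If $\log(m/\delta)=o(\log U)$, then
$$\kappa_\pm=(1\pm o(1))\log U.$$
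The test user can always obtain the coverage of $K_{\kappa_+}$, and in the worst population it obtains essentially nothing beyond $K_{\kappa_-}$. When these two sets coincide, part 2 of Theorem 5.1 matches Theorem 4.2 in both the matrix $M_K$ and the factor $\sqrt d$. In particular, the coverage $M_C$ of the whole cluster is unattainable in general.

If all clusters satisfy Assumption 3.1, we may run Off-SHARE with $m=q=U$ and confidence $\delta/U$. It then recovers the entire partition with probability $1-\delta$ once every cluster has shared information above $O(\log(U/\delta))$. For fixed $\delta$, Theorem 5.2 shows that this order is necessary whenever $J\ge U^{\Omega(1)}$.

## 6 Conclusion

For arbitrary logs, the coverage available to a test user is that of its strong component at shared information $\log U$. Randomized merging obtains this coverage without any model of the other users.

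The result has four limits. The test cluster is Gaussian with known variances. Its logged actions may not adapt to its rewards. The full guarantee takes time exponential in the cluster size. Finally, the converse for decisions needs a population polynomially larger than the cluster. With only a few large clusters, users who cannot be identified may still help in aggregate, and the optimal use of their logs remains open.

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 3.4

Among the partitions of $C$ that minimize $\sum_B(f(B)-\kappa)$, take one with the fewest blocks. Splitting a block cannot lower the sum, so every block is $\kappa$-strong. Merging $j\ge2$ blocks must strictly raise the sum, so their total correlation is less than $\kappa(j-1)$.

If a $\kappa$-strong subset of $C$ met $j\ge2$ blocks, monotonicity would give those blocks total correlation at least $\kappa(j-1)$. Hence every $\kappa$-strong subset lies in one block. ∎

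### A.2 Proof of Theorem 4.1

Condition on the logs outside $C$. This leaves the law of $r_C$ unchanged. Draw in advance an independent coin for every possible group. Using these coins, define two auxiliary runs of the Cluster Phase, both with the original parameters.

- The *inside run* uses only the users in $C$, and uses $\bar w$ in place of $w$.
- The *outside run* uses only the users outside $C$, and uses $w$.

The two runs use disjoint sets of coins. They are therefore independent of each other and of $r_C$. Let $\bar S$ be the final block of $u$ in the inside run.

**Step 1: The inside run merges every strong set.** Let $\mathcal S$ consist of $j$ final blocks, with $2\le j\le q$. It was visited and not merged, so $\bar w(\mathcal S)<1$. Since $j!\le m^{j-1}$,
$$(1-s)\,\frac{\mathrm{TC}(\mathcal S)}{j-1}<\log\frac1\rho+\frac2s\log(mt)\le\log U+\frac{9\ell}{s}.$$
Here we used $\log(1/\rho)\le\log U+3\ell$ and $\log(mt)\le3\ell$.

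Put $x=\sqrt{\log U}$ and $y=3\sqrt\ell$, so that $s=y/(x+2y)$. The right side equals $x^2+xy+2y^2$, which is at most $(x+y)(x+2y)=(1-s)\kappa_+$. Thus $\mathrm{TC}(\mathcal S)<\kappa_+(j-1)$.

Suppose that a $(\kappa_+,q)$-strong subset of $C$ met two or more final blocks. Applying Definition 3.3 to its intersections with them, and then monotonicity, contradicts the last inequality. This proves part 1.

**Step 2: Declined groups have small total weight.** Call a group *declined* in a run if it is visited and not merged, or if it consists of one block that appears at some time. Let $\mathfrak I$ and $\mathfrak O$ be the sets of declined groups of the inside and outside runs. We claim that
$$\mathbb E\sum_{\mathcal A\in\mathfrak I}\bar w(\mathcal A)\le3m,\qquad \mathbb E\sum_{\mathcal B\in\mathfrak O}w(\mathcal B)\le3U.\tag{6}$$

Consider the outside run. At most $2U$ blocks appear, and each one-block group has weight $1$. A visited group that is not merged has $w<1$. Whether a group is visited does not depend on its own coin. Hence the remaining declined groups contribute at most
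$$\mathbb E\sum_{\mathcal B\text{ visited}}\min\{1,w(\mathcal B)\}=\mathbb E[\text{number of merges}]\le U.$$
The same argument applies to the inside run.

**Step 3: Two unlikely events.** Let $E_1$ be the event that some group merged by the inside run has $w<\bar w$. Given the coins, there are at most $m$ merged groups, and they are fixed. By Lemma B.2,
$$\Pr(E_1)\le m^2/t=\delta/2.$$

Let $E_2$ be the event that $Z_{\mathcal A\cup\mathcal B}\le w(\mathcal A\cup\mathcal B)$ for some $\mathcal A\in\mathfrak I$ and $\mathcal B\in\mathfrak O$. Write $A$ and $B$ for the unions of their blocks. In (3), use the partition that consists of $\mathcal A$ and a minimizing partition of $\mathcal B$. This gives
$$w(\mathcal A\cup\mathcal B)\le\rho\,\bar w(\mathcal A)\,w(\mathcal B)\,\frac{p_{A\cup B}(r_A,r_B)}{p_A(r_A)\,p_B(r_B)}.\tag{7}$$

Given both runs, $r_A$ has density $p_A$. The last factor in (7) therefore has mean
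$$\int\frac{p_{A\cup B}(z,r_B)}{p_B(r_B)}\,dz=1,$$
whatever the value of $r_B$. Neither run uses the coin of $\mathcal A\cup\mathcal B$. A union bound, (6), and independence of the runs give
$$\Pr(E_2)\le\rho\cdot3m\cdot3U=\delta/2.$$

**Step 4: Coupling.** Assume that neither event occurs. We show by induction that every block of the actual run lies inside or outside $C$, and that its blocks and visited groups on each side form a state of the corresponding auxiliary run. Consider the next group $\mathcal S$ that it visits.

- If $\mathcal S$ lies outside $C$, it is the next group of the outside run, because the order is fixed. Both runs make the same decision.
- If $\mathcal S$ lies inside $C$, it is the next group of the inside run. If that run declines it, so does the actual run, by (4). If that run merges it, then $w=\bar w$ because $E_1$ fails, so the actual run merges it too.
- Otherwise, write $\mathcal S=\mathcal A\cup\mathcal B$ for its inside and outside blocks. Each of $\mathcal A$ and $\mathcal B$ is either a single block or a smaller group, which has already been visited. Neither was merged, since its blocks are still current. Thus $\mathcal A\in\mathfrak I$ and $\mathcal B\in\mathfrak O$. Since $E_2$ fails, $\mathcal S$ is not merged.

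When the actual run stops, the inside run has no unvisited group left. Hence $\hat S=\bar S$. ∎

### A.3 Proof of Theorem 4.2

For fixed $S\subseteq C$, Gaussian conjugacy shows that $\theta-\hat\theta_S\sim N(0,M_S^{-1})$, independently of $r_S$. Given the coins, this applies to $\bar S$. For the first choice of $\beta$, use concentration of the Gaussian norm. For the second, use a union bound over the actions. In either case, with probability at least $1-\delta$,
$$|\langle\theta-\hat\theta_{\bar S},a\rangle|\le\beta\|a\|_{M_{\bar S}^{-1}}\quad\text{for all }a\in\mathcal A_{\rm test}.$$
If also $\hat S=\bar S$, all pessimistic values are valid lower bounds, and
$$\langle\theta,\hat a\rangle\ge\langle\hat\theta_{\bar S},a^*\rangle-\beta\|a^*\|_{M_{\bar S}^{-1}}\ge\langle\theta,a^*\rangle-2\beta\|a^*\|_{M_{\bar S}^{-1}}.$$
Finally, $K\subseteq\bar S$ gives $M_{\bar S}\succeq M_K$. ∎

### A.4 Proofs of Corollaries 4.5 and 4.6

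**Proof of Corollary 4.5.** Let
$$\zeta=\max\big\{16\kappa_+/d,\ 4\sqrt{\kappa_+/(dq)}\big\}\le1.$$
The hypotheses give $X_v^\top X_v\succeq\lambda\zeta I$. So there is a matrix $T_v$ with $\|T_v\|\le1$ and $T_vX_v=\sqrt{\lambda\zeta}\,I$. Adding independent $N(0,I-T_vT_v^\top)$ noise to $T_vr_v$ simulates a log with that design. By data processing, we may assume that $f(S)=\phi(|S|)$, where $\phi(i)=\frac d2\log(1+i\zeta)$.

Partition any $q$ users into $k\ge2$ blocks. By concavity of $\phi$, the total correlation is smallest when $k-1$ blocks are single users. It is therefore at least
$$\sum_{i=q-k+1}^{q-1}\big(\phi(1)+\phi(i)-\phi(i+1)\big)\ge\sum_{i=q-k+1}^{q-1}\frac{d\,i\zeta^2}{2(1+\zeta)(1+i\zeta)}\ge(k-1)\frac{dq\zeta^2}{8(1+q\zeta)}.$$
The first inequality uses $\log z\ge1-1/z$. The second uses that the average of $i$ is at least $q/2$. The last fraction is at least $\frac d{16}\min\{\zeta,q\zeta^2\}\ge\kappa_+$, so every set of $q$ users in $C$ is $\kappa_+$-strong.

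Given a nontrivial partition of $C$, choose $q$ users who are not all in one block. By monotonicity, the blocks that they meet satisfy the condition in Definition 3.3. Now apply Theorem 4.2. ∎

**Proof of Corollary 4.6.** Partition $K$ into $k\ge2$ blocks. Total correlation is additive over arms. By the chain rule and data processing, an arm pulled in $i\ge2$ blocks contributes at least $(i-1)\omega\ge i\omega/2$. Each block shares at least $2\kappa_+/\omega$ arms with the rest of $K$, so the total is at least $k\kappa_+$. Apply Theorem 4.2 with the second choice of $\beta$. ∎

### A.5 Proof of Theorem 5.1

**Step 1: The population.** Write $\kappa=\kappa_-$. Let $B_0=K,B_1,\dots,B_k$ be the $\kappa$-strong components of $C$, and let $n=\lfloor U/m\rfloor$. The population consists of $B_0$, of $n$ copies of each $B_i$ with $i\ge1$, and of enough users with empty logs to reach $U$.

Draw $\sigma$ uniformly from $[n]^k$. The cluster of $u$ consists of $B_0$ and copy $\sigma_i$ of each $B_i$. Every other copy, and every padding user, is a separate cluster. If $k=0$, then $\mu=\hat\theta_K$ and (5) holds, so assume $k\ge1$.

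Let $r=(r_0,\dots,r_k)$ be the rewards of the components in one cluster, with law $p=p_C$. For $T\subseteq[k]$, let $\Lambda_T$ and $\mathrm{TC}_T$ refer to the group $\{B_0\}\cup\{B_i:i\in T\}$. Lemma 3.4 gives $\mathrm{TC}_T\le\kappa|T|$. We first show that the event
$$G=\big\{\Lambda_T\le(ne^{-\ell})^{|T|}\text{ for all nonempty }T\subseteq[k]\big\}$$
satisfies $p(G^c)\le3\delta/2$. We will use
$$\sum_{T\ne\emptyset}e^{-\ell|T|}\le\Big(1+\frac\delta{2m}\Big)^m-1\le\delta.\tag{8}$$

**Step 2: Spreading information evenly over the components.** For an ordering $\pi$ of $[k]$, let $\pi_{<i}$ be the set of indices preceding $i$. Define
$$Y_i^\pi=\log\frac{p(r_i\mid r_0,r_{\pi_{<i}})}{p(r_i)},\qquad h_i^\pi=\mathbb E_pY_i^\pi.$$
The sum of $h_i^\pi$ over an initial segment $T$ of $\pi$ equals $\mathrm{TC}_T$.

Given a probability vector $x$ on $[k]$, order the indices by decreasing $x_i$ and set $x_{(k+1)}=0$. Summation by parts gives
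$$\sum_ix_ih_i^\pi\le\sum_{j=1}^k\big(x_{(j)}-x_{(j+1)}\big)\kappa j=\kappa.$$
By the minimax theorem, there is a distribution $\nu$ on orderings with $\sum_\pi\nu(\pi)h_i^\pi\le\kappa$ for every $i$.

Let $Y_i=\sum_\pi\nu(\pi)Y_i^\pi$. Lemma B.1 and Hölder's inequality give $\mathbb E_pe^{bY_i}\le e^{(b+b^2)\kappa}$ for $b\in(0,1]$. Markov's inequality with $b=\min\{1,\sqrt{\ell/\kappa}\}$ yields
$$p\big(Y_i>(\sqrt\kappa+\sqrt\ell)^2\big)\le e^{-\ell}.\tag{9}$$

**Step 3: Bounding all likelihood ratios.** For each $T$ and $\pi$,
$$\Lambda_T\exp\Big(-\sum_{i\in T}Y_i^\pi\Big)=\prod_{i\in T}\frac{p(r_i\mid r_0,r_{T\cap\pi_{<i}})}{p(r_i\mid r_0,r_{\pi_{<i}})}.$$
The right side has mean $1$ under $p$, as one sees by integrating in the reverse order of $\pi$. By Jensen's inequality, $\mathbb E_p[\Lambda_T\exp(-\sum_{i\in T}Y_i)]\le1$. Hence $\log\Lambda_T\le\sum_{i\in T}Y_i+\ell|T|$, except with probability $e^{-\ell|T|}$.

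By (8) and (9), with probability at least $1-3\delta/2$, every nonempty $T$ satisfies
$$\frac{\log\Lambda_T}{|T|}\le(\sqrt\kappa+\sqrt\ell)^2+\ell\le\log U-2\ell\le\log n-\ell.$$
The middle inequality uses $\log U=(\sqrt\kappa+3\sqrt\ell)^2$, and the last uses $n\ge U/(2m)$. This proves the claim about $G$.

**Step 4: The posterior mean.** Let $g(r)=R(\hat\theta_C-\hat\theta_K)$ and $V=\mathrm{tr}(RM_K^{-1}R^\top)$. Under $p$, the vector $\hat\theta_C-\hat\theta_K$ is centered Gaussian with covariance $M_K^{-1}-M_C^{-1}$, and is independent of $r_0$. In particular, $\mathbb E_p\|g\|^2\le V$.

Let $Q$ be the law of the dataset under which $B_0$ and all copies are independent. Let $r^\sigma$ collect the rewards of $B_0$ and of the copies selected by $\sigma$. Given $\sigma$, the dataset has density $\Lambda_{[k]}(r^\sigma)$ relative to $Q$. By Bayes' rule,
$$R(\mu-\hat\theta_K)=\frac{\sum_\sigma(\Lambda_{[k]}\,g)(r^\sigma)}{\sum_\sigma\Lambda_{[k]}(r^\sigma)}.$$
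Changing measure to $Q$ cancels the denominator:
$$\mathbb E\|R(\mu-\hat\theta_K)\|=\mathbb E_Q\Big\|n^{-k}\sum_\sigma(\Lambda_{[k]}\,g)(r^\sigma)\Big\|.\tag{10}$$

Split $g=g1_G+g1_{G^c}$. The second part contributes at most $\mathbb E_p[\|g\|1_{G^c}]\le\sqrt{3\delta V/2}$ to (10).

For the first part, expand the second moment over independent uniform $\sigma$ and $\sigma'$. They agree exactly on a given set $T$ with probability at most $n^{-|T|}$. In that case the two terms are independent under $Q$ given $(r_0,r_T)$, and their expected inner product is
$$\mathbb E_Q\big\|\Lambda_T\,\mathbb E_p[g1_G\mid r_0,r_T]\big\|^2=\mathbb E_p\Big[\Lambda_T\,\big\|\mathbb E_p[g1_G\mid r_0,r_T]\big\|^2\Big].$$

- For $T\ne\emptyset$, the conditional expectation vanishes unless $\Lambda_T\le(ne^{-\ell})^{|T|}$. By (8), these sets together contribute at most $\delta V$.
- For $T=\emptyset$, we have $\mathbb E_p[g1_G\mid r_0]=-\mathbb E_p[g1_{G^c}\mid r_0]$. By Cauchy–Schwarz and the independence of $g$ and $r_0$, the contribution is at most $Vp(G^c)\le3\delta V/2$.

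Thus (10) is at most $\sqrt{5\delta V/2}+\sqrt{3\delta V/2}\le3\sqrt{\delta V}$, which proves (5).

**Step 5: Decisions.** Every algorithm has expected reward $\mathbb E\langle\mu,\hat a\rangle$. For a finite action set, this is at most
$$\mathbb E\max_a\langle\hat\theta_K,a\rangle+\sum_a\mathbb E|\langle\mu-\hat\theta_K,a\rangle|.$$
The first term is the expected reward of the greedy rule. Taking $R=a^\top$ in (5) proves part 1.

For part 2, let
$$\mathcal A_{\rm test}=\{a:\|a\|_{M_K^{-1}}\le1,\ \langle\hat\theta_K,a\rangle=0\}.$$
The vector $M_K^{1/2}(\theta-\hat\theta_K)$ is standard Gaussian and independent of $r_K$. The optimal reward is the norm of its projection onto a subspace of dimension at least $d-1$ determined by $r_K$. Its mean is at least $\sqrt{2(d-1)/\pi}\ge\sqrt{d/\pi}$.

By (5) with $R=M_K^{1/2}$, any algorithm earns at most $3\sqrt{\delta d}\le0.3\sqrt d$ in expectation. The difference exceeds $\sqrt d/4$. ∎

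### A.6 Proof of Theorem 5.2

Take a partition of $C$ into $k$ blocks that attains $\mathrm{SI}(C)$. Make $J$ copies of each block, and join them into $J$ clusters using $k-1$ independent uniform permutations. This gives $(J!)^{k-1}$ equally likely partitions.

Under each partition, the data have divergence $J(k-1)\mathrm{SI}(C)$ from the law in which all copies are independent. Fano's inequality and $\log J!\ge\frac J2\log J$ bound the success probability by
$$\frac{J(k-1)\,\mathrm{SI}(C)+\log2}{(k-1)\log J!}\le\frac{2\,\mathrm{SI}(C)+1}{\log J}.\qquad∎$$

## Appendix B: Technical Lemmas

The first lemma assigns one random variable to each subset of blocks. The log-likelihood ratio of any partition is a sum of these variables, which lets the second lemma control all partitions at once.

**Lemma B.1.** *Let $y_1,\dots,y_j$ be vectors with a centered, nondegenerate joint Gaussian density $p$. For nonempty $A\subseteq[j]$, define*
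$$Y_A=\sum_{i\in A}\log p(y_i\mid y_1,\dots,y_{i-1})-\log p(y_A),\qquad h_A=\mathbb EY_A.$$
*Then $h_A\ge0$, and $\mathbb Ee^{b(Y_A-h_A)}\le e^{b^2h_A}$ for all $|b|\le1$.*

*Proof.* Let $\Sigma=HH^\top$ be the Cholesky factorization of the covariance, and write $y=Hz$ with $z$ standard Gaussian. Let $x=\Sigma_{AA}^{-1/2}y_A$. The principal submatrix $H_{AA}$ is triangular, so the Gaussian density formula gives
$$Y_A=\tfrac12\big(\|x\|^2-\|z_A\|^2\big)+\tfrac12\log\det\Sigma_{AA}-\log\det H_{AA}.$$
Both $x$ and $z_A$ are standard Gaussian, and their cross-covariance is $\Sigma_{AA}^{-1/2}H_{AA}$. Let $c_l\in(0,1]$ be its singular values. Then $h_A=-\sum_l\log c_l\ge0$.

After rotating $x$ and $z_A$, the coordinate pairs $(x_l,z_l)$ are independent with correlations $c_l$. The sum and difference within each pair are also independent. Hence $(x_l^2-z_l^2)/2$ has the law of $\sqrt{1-c_l^2}\,gg'$ for independent standard Gaussians $g,g'$. Therefore
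$$\mathbb Ee^{b(Y_A-h_A)}=\prod_l\big(1-b^2+b^2c_l^2\big)^{-1/2}\le\prod_lc_l^{-b^2}=e^{b^2h_A},$$
by the weighted arithmetic–geometric mean inequality. ∎

**Lemma B.2.** *Let $\mathcal S$ be a fixed group of $j$ blocks contained in $C$. Then $w(\mathcal S)=\bar w(\mathcal S)$ with probability at least $1-j/t$.*

*Proof.* Apply Lemma B.1 to the rewards of the $j$ blocks, with $b=-s$. By Markov's inequality, each nonempty $A\subseteq[j]$ satisfies
$$Y_A\ge(1-s)h_A-\frac1s\log\Big(t\binom j{|A|}\Big),\tag{11}$$
except with probability $1/\big(t\binom j{|A|}\big)$. These probabilities sum to $j/t$. Assume that (11) holds for all $A$.

Let $P$ be a partition of $\mathcal S$ into $k\ge2$ subgroups of sizes $a_1,\dots,a_k$, and put $W=j!/\prod_ia_i!$. By the chain rule,
$$\sum_{A\in P}Y_A=\log\Lambda(P),\qquad\sum_{A\in P}h_A=\mathrm{TC}(P).$$

For integers $x,y\ge0$, we have $\binom{x+y+a}a\le\binom{x+a}a\binom{y+a}a$, because $l(x+y+l)\le(x+l)(y+l)$ for each $l\le a$. Apply this with $a=a_i$, $x=\sum_{l<i}a_l$ and $y=\sum_{l>i}a_l$, and multiply over $i$. The result is $\prod_i\binom j{a_i}\le W^2$.

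Summing (11) over $P$ and using $k\le2(k-1)$ now gives
$$\log\Lambda(P)\ge(1-s)\,\mathrm{TC}(P)-\frac2s\log\big(Wt^{k-1}\big)=\log\frac{F(\mathcal S)}{\prod_{\mathcal A\in P}F(\mathcal A)},$$
where the equality follows from (1) and (3). Thus the trivial partition attains the minimum in (3). ∎
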